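# The Tails of Logarithmic Regret in Multisecretary and Online Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bray proved that the expected regret of an online linear program with continuous valuations is $\Theta(\log n)$. I study how far this result can be strengthened from the mean of the regret to its distribution. Under his assumptions, I give an explicit exponent $J$ that limits every policy. Below the optimal mean, the chance that the regret is at most $r\log n$ cannot exceed $n^{-J(r)+o(1)}$. Above it, the chance that the regret exceeds $r\log n$ is at least $n^{-J(r)-o(1)}$. A single policy attains the first bound at every level. With bounded utilities, it also attains the second, up to a level set by a constant $\theta_c$ of the dual problem. The optimal risk-sensitive regret then jumps from logarithmic to linear as risk aversion crosses $\theta_c$. In the uniform multisecretary problem the bounds match everywhere: the optimal exponent at $k$ times the mean is $(\sqrt k-1)^2/2$, and re-solving does not attain it.

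*Keywords:* online linear program; multisecretary problem; regret bounds; large deviations; risk-sensitive control

## 1 Introduction

Suppose you must fill $n\beta$ jobs from $n$ applicants with independent uniform valuations, deciding on each applicant before you meet the next. Your regret is the value of the best $n\beta$ applicants minus the value of those you hire. Lueker (1998) showed that the optimal mean regret in such problems grows like $\log n$. Bray (2025) extended this rate to Li and Ye's (2022) online linear program, which has $m$ resources.

But you run the process only once. Bray proves exponential concentration for the shadow prices and the inventories, yet he bounds only the mean of the regret. Could a gambling policy usually beat his lower bound? Could a cautious policy make a large regret very unlikely, and what would that caution cost on average?

In Section 3, I answer these questions for the multisecretary problem. The optimal chance of landing beyond $k$ times the mean regret, on either side, is $n^{-(\sqrt k-1)^2/2+o(1)}$. One policy attains this exponent for all $k$ and also minimizes the mean to first order. So at this scale there is no tradeoff between the mean and the tails. The re-solving policy that Bray analyzes has a strictly heavier right tail.

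In Section 4, I prove the lower bounds for every online linear program that satisfies Bray's assumptions. He stresses that the logarithmic rate needs regularity only among marginal customers. I find that the optimal left tail is local in the same sense, but the right tail is not. It also depends on a constant that involves the whole distribution.

## 2 Related Works

### 2.1 Primary Antecedents

Arlotto and Gurvich (2019) bound the expected regret by a constant when valuations have finite support. For continuous valuations, the closest work is Bray (2025), whose model I adopt. His upper bound gives only the tail estimate $O(1/k)$, through Markov's inequality. His lower bound, being an expectation, gives no tail estimate. I know of no earlier tail exponents for this regret. The nearest result is Vanderbei's (1980): using ranks alone, the best chance of hiring exactly the top half of the applicants is of order $1/n$.

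Several of my tools come from elsewhere. The matrix $(H-\theta\Sigma)^{-1}$ below is the one suggested by risk-sensitive linear-quadratic control (Jacobson 1973, Whittle 1981). The condition defining $\theta_c$ is the *central condition* of van Erven et al. (2015), applied to the dual objective. My policy combines dual averaging (Nesterov 2009) with online gradient descent (Zinkevich 2003). Merhav (1991) showed that one source code can be optimal at every overflow level, which is a precedent for a single tail-optimal policy. Bandit problems behave differently: optimizing the mean forces a heavy tail (Fan and Glynn 2021).

My contributions are these:

- I bound both tails of the regret under every policy.
- I construct one policy that meets these bounds simultaneously, over the range stated in Theorem 2.
- I locate the risk aversion at which logarithmic regret becomes linear.

### 2.2 Recent Developments

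Jiang et al. (2022), Besbes et al. (2022), and Chen and Wang (2025) weaken the regularity assumptions. Zhang (2026a) proves that a gap in the support can force $\log^2 n$ regret. His Bellman certificates are a risk-neutral relative of the argument in Section 4.4. Zhang (2026b) shows that degeneracy can force polynomial regret. These results all concern expected regret. Arlotto et al. (2026) study the distribution of the number of items selected in a fixed-capacity knapsack, rather than the tails of its gap from the hindsight optimum.

## 3 Multisecretary Problem

Fix $\beta\in(0,1)$, and let $R_n$ be the realized regret from hiring at most $n\beta$ of $n$ applicants. Suppose valuations have a log-concave density $f$ on a bounded interval of $\mathbb R_+$, with $(1-\beta)$-quantile $y^*$. Put
$$\lambda=\beta(1-\beta)/f(y^*),\qquad \bar R_n=(\lambda/2)\log n .$$
For uniform valuations and $\beta=1/2$, $\bar R_n$ is the leading term $(\log n)/8$ of Bray's upper bound.

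**Proposition 1.** *Optimizing over all policies gives*
$$\sup\Pr(R_n\le k\bar R_n)=n^{-(1-\sqrt k)^2/2+o(1)}\qquad(0<k<1),$$
$$\inf\Pr(R_n>k\bar R_n)=n^{-(\sqrt k-1)^2/2+o(1)}\qquad(k>1).$$
*One policy attains all these exponents and has the asymptotically smallest mean, $(1+o(1))\bar R_n$. The optimal value of $\theta^{-1}\log E e^{\theta R_n}$ is $(1+o(1))\bar R_n/(1-\theta\lambda)$ for $0\ne\theta<1/\lambda$, and $\Theta(n)$ for $\theta>1/\lambda$.*

For uniform valuations, the re-solving policy hires an applicant whose value exceeds $1-b_t$, where $b_t$ is the ratio of open jobs to remaining applicants.

**Proposition 2.** *Re-solving has a suboptimal right tail: with uniform valuations, $n\beta\in\mathbb N$, and $k>1$, it yields*
$$\Pr(R_n>k\bar R_n)\ge n^{-(k-1)^2/(8k)-o(1)}.$$

For example, re-solving incurs nine times the mean regret with probability at least $n^{-8/9-o(1)}$, whereas the optimum is $n^{-2+o(1)}$. The ratio of the two exponents tends to four as $k\to\infty$.

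## 4 Online Linear Programming Problem

### 4.1 Model

Periods run backward from $n$ to $1$, and you start with inventory $n\beta\in\mathbb R^m_+$. Customer $t$ offers utility $u_t$ for bundle $a_t$. You choose $x_t\in\{0,1\}$ before seeing later customers, subject to $\sum_t x_ta_t\le n\beta$. Your regret $R_n$ is the best feasible utility in hindsight minus $\sum_t x_tu_t$.

A policy may randomize and may depend on $n$ and on the customer distribution. Let $\mathcal F_t$ contain its random seed and the history before customer $t$. The following three assumptions regroup Bray's six.

**Assumption 1.** The pairs $(u_t,a_t)$ are i.i.d. with law $\mu$, with $u_t\ge0$, $Eu_t<\infty$, and $0\le a_t\le\alpha$ for a fixed vector $\alpha$.

**Assumption 2.** The fluid dual $\beta'y+E(u_1-a_1'y)^+$ has a minimizer $y^*>0$ over $\mathbb R^m_+$.

**Assumption 3.** The map $y\mapsto E(a_1\mathbf 1\{u_1>a_1'y\})$ has a continuous, full-rank Jacobian near $y^*$.

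Let $H$ be the Hessian of the fluid dual at $y^*$. Define
$$\Delta_t=u_t-a_t'y^*,\qquad X_t=a_t\mathbf 1\{\Delta_t>0\}-\beta,\qquad \Sigma=\operatorname{Cov}(X_1).$$
Then $EX_t=0$. Bray shows that $H$ and $\Sigma$ are positive definite, which implies $\beta>0$. Let $\lambda_1\ge\dots\ge\lambda_m>0$ be the eigenvalues of $H^{-1}\Sigma$. For $\theta<1/\lambda_1$, put
$$\kappa(\theta)=\tfrac12\operatorname{tr}\big((H-\theta\Sigma)^{-1}\Sigma\big)=\frac12\sum_i\frac{\lambda_i}{1-\theta\lambda_i},\qquad r(\theta)=\frac{d}{d\theta}\,\theta\kappa(\theta)=\frac12\sum_i\frac{\lambda_i}{(1-\theta\lambda_i)^2}.$$
The function $r(\cdot)$ increases continuously from $0$ to $\infty$. So the following defines $J$ on $(0,\infty)$:
$$J(r(\theta))=\theta r(\theta)-\theta\kappa(\theta)=\frac12\sum_i\Big(\frac{\theta\lambda_i}{1-\theta\lambda_i}\Big)^2 .$$

Write $\rho_\theta(W)=\theta^{-1}\log Ee^{\theta W}$ and $\rho_0(W)=EW$. This functional increases in $W$ and in $\theta$, commutes with adding constants, and obeys the tower property.

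Moving the price from $y^*$ to $y^*+\eta$ changes customer $t$'s dual term by
$$D_t(\eta)=\beta'\eta+(\Delta_t-a_t'\eta)^+-\Delta_t^+ .$$
Define
$$\theta_c=\sup\{\theta\ge0:\ Ee^{-\theta D_1(\eta)}\le1\text{ for all }\eta\ge-y^*\},$$
$$\mathcal T=(-\infty,0]\cup\{\theta\in(0,\theta_c):Ee^{\theta u_1}<\infty\}.$$
With bounded utilities, Lemma 1 gives $0<\theta_c\le1/\lambda_1$, so $\mathcal T=(-\infty,\theta_c)$.

**Theorem 1.** *No policy beats the exponent $J$. Every policy satisfies:*

1. $\Pr(R_n\le r\log n)\le n^{-J(r)+o(1)}$ *for* $0<r<r(0)$;
2. $\Pr(R_n>r\log n)\ge n^{-J(r)-o(1)}$ *for* $r>r(0)$;
3. $\rho_\theta(R_n)\ge(\kappa(\theta)-o(1))\log n$ *for* $\theta<1/\lambda_1$.

**Theorem 2.** *A single policy attains equality in part 1 for every $r<r(0)$, in part 2 for every $r=r(\theta)$ with $0<\theta\in\mathcal T$, and in part 3 for every $\theta\in\mathcal T$.*

**Theorem 3.** *Regret is linear beyond $\theta_c$: if $\theta>\theta_c$, there is $c>0$ such that every policy has $\rho_\theta(R_n)\ge cn$ for large $n$.*

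Since $J(0+)=m/2$, no policy has better than an $n^{-m/2+o(1)}$ chance of $o(\log n)$ regret. The next example shows that the right tail in Theorem 2 needs some global restriction.

**Example 1.** Take the multisecretary problem with $\beta=1/2$, and fix $B\ge1$. Let valuations equal $0$ and $2B$ with probability $1/4$ each, and otherwise be uniform on $[B-\frac14,B+\frac14]$. Then $H=1$ and $\Sigma=1/4$, exactly as with standard uniform valuations.

Consider the moment when $s$ applicants remain. If at least $s/2$ jobs are open, a run of $s$ zeros makes the loss $G_s$ defined below at least $Bs/2$. Otherwise, a run of $s$ values $2B$ does so. Each run has probability $4^{-s}$. By Lemma 2, every policy therefore has $\Pr(R_n>r\log n)\ge n^{-3r/B}$ for large $n$. So no positive right-tail exponent follows from $H$ and $\Sigma$ alone. $\square$

### 4.2 Dual Results

Below, $c$ and $C$ are positive constants that do not depend on $n$, $t$, or the policy. The appendix proves the lemmas and propositions.

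The function $D_t$ is convex and $C$-Lipschitz, and $D_t(0)=0$. Its risk-adjusted mean is $K_\theta(\eta)=-\rho_\theta(-D_1(\eta))$, which decreases in $\theta$.

**Lemma 1.** *The risk-adjusted dual is locally quadratic: uniformly for bounded $\theta$,*
$$K_\theta(\eta)=\tfrac12\eta'(H-\theta\Sigma)\eta+o(|\eta|^2).$$
*Also, $c\min(|\eta|,|\eta|^2)\le K_0(\eta)\le C|\eta|^2$ for all $\eta$. If $\theta\in\mathcal T$, then $K_\theta(\eta)>0$ for all nonzero $\eta\ge-y^*$. Finally, $\theta_c\le1/\lambda_1$, and $\theta_c>0$ if $u_1$ has a finite exponential moment.*

Let $Z_t$ be the inventory at the start of period $t$ minus $t\beta$. Thus $Z_n=0$, and $Z_0\ge0$ is the leftover inventory. Let $w_t=Z_{t-1}-Z_t=\beta-x_ta_t$. At price $y^*+\eta$, your period-$t$ decision loses
$$g_t(\eta)=(\Delta_t-a_t'\eta)^+-x_t(\Delta_t-a_t'\eta)\ge0 .$$
This loss vanishes under the *price rule* $x_t=\mathbf 1\{\Delta_t>a_t'\eta\}$. For every $\eta$,
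$$g_t(0)=g_t(\eta)-D_t(\eta)+\eta'w_t. \tag{1}$$
Put $G_s(\eta)=\sum_{t\le s}g_t(\eta)+(y^*+\eta)'Z_0$ and $G_s=G_s(0)$. Summing (1) gives
$$G_s(\eta)=G_s+\eta'Z_s+\sum_{t\le s}D_t(\eta)\ge0\qquad\text{for }\eta\ge-y^*. \tag{2}$$

The quantity $G_n(\eta)$ is the hindsight dual objective minus your utility. Let $\hat\eta$ minimize it over $\eta\ge-y^*$. A basic optimal solution of the hindsight linear program serves at most $m$ customers fractionally, and each of them has $u_t=a_t'(y^*+\hat\eta)$. Hence
$$G_n(\hat\eta)-m\alpha'(y^*+\hat\eta)\le R_n\le G_n. \tag{3}$$

**Lemma 2.** *The last $N=\lfloor n/\log^7n\rfloor$ periods bound the regret from below: outside an event of probability $e^{-c\log^2n}$, every policy has $R_n\ge(1-1/\log n)G_N-C$.*

I will track $G_s$ with a potential. Let $Y\subset\{\eta\ge-y^*\}$ be a compact convex neighborhood of $0$. Take functions $\Omega_t\ge0$ on $Y$ with these properties:

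- $\Omega_0=0$ and $\Omega_t(0)=0$;
- $\Omega_t$ is $ct$-strongly convex, and $\Omega_t-\Omega_{t-1}$ is $C$-Lipschitz;
- $\Omega_t$ and $\Omega_{t-1}$ are $\mathcal F_t$-measurable.

Define
$$\Phi_t=\max_{\eta\in Y}\{-\eta'Z_t-\Omega_t(\eta)\},\qquad \xi_t=g_t(0)+\Phi_{t-1}-\Phi_t,$$
and let $\eta_t$ be a maximizer. Setting $q_t=\Phi_{t-1}+\eta_t'Z_{t-1}+\Omega_{t-1}(\eta_t)$, line (1) becomes
$$\xi_t=\big[g_t(\eta_t)-D_t(\eta_t)+q_t\big]+(\Omega_t-\Omega_{t-1})(\eta_t). \tag{4}$$

**Lemma 3.** *There is $C_1$, depending only on the constants above, such that $0\le q_t\le C_1/t$ and $|\eta_{t-1}-\eta_t|\le C_1/t$.*

*Suppose further that $|\eta_t|\le\delta$ and $t\ge1/\delta$. Suppose also that $\Omega_s(\eta)=s\,\eta'A_s\eta/2$ within distance $2C_1/t$ of $\eta_t$ for $s\in\{t-1,t\}$, where $|A_t|+t|A_t-A_{t-1}|\le C$. Then every policy satisfies*
$$\rho_\theta\big(g_t(\eta_t)-D_t(\eta_t)+q_t\mid\mathcal F_t\big)\ge-K_\theta(\eta_t)+\frac{\operatorname{tr}(A_t^{-1}\Sigma)+o(1)}{2t},$$
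*with equality under the price rule for $\eta_t$. The $o(1)$ vanishes as $\delta\to0$, uniformly for bounded $\theta$.*

### 4.3 Upper Bound

I will now prove Theorem 2. Re-solving chooses $\eta_t$ to minimize $\eta'Z_t+tK_0(\eta)$. My policy replaces $tK_0$ with a function that resembles $tK_\theta$ near the origin, and it tunes $\theta$ as it goes. It becomes more cautious when prices have strayed far, and less cautious when they have not.

**The policy.** Fix $\theta_-<0\le\theta_+$ with $\theta_+\in\mathcal T$. Fix $\epsilon>0$ small enough that $A_*=H-\theta_+\Sigma-2\epsilon I$ is positive definite. Let $Y$ be the set of $\eta$ with $y^*+\eta\in[0,\bar y]^m$, where $\bar y>\max_iy_i^*$ and
$$\bar y\,\min_i\beta_i\ge\rho_{\theta_+}(\Delta_1^+)+\beta'y^*+2. \tag{5}$$
Write $\|\eta\|_A=(\eta'A\eta)^{1/2}$. Let $h_L(z)=z^2/2$ for $0\le z\le L$, and $h_L(z)=Lz-L^2/2$ for $z>L$. For small $\nu\in(0,\epsilon)$, define
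$$\psi(\eta)=h_\nu(\|\eta\|_{A_*})+\nu|\eta|^2/2 .$$
This function is strongly convex, and near the origin it equals $\eta'A\eta/2$, where $A=A_*+\nu I$.

By Lemma 1, $K_{\theta_+}-\psi\ge\epsilon|\eta|^2/4$ on a ball that does not depend on $\nu$. On the rest of $Y$, $K_{\theta_+}$ is bounded away from zero, while $\psi\to0$ uniformly as $\nu\to0$. So I can fix $\nu$ such that
$$\psi\le1\quad\text{and}\quad K_{\theta_+}(\eta)\ge\psi(\eta)+2c_0|\eta|^2\quad\text{on }Y, \tag{6}$$
for some $c_0>0$.

Finally, take a large $L\ge1$, set $\gamma=L^{-3}$, and define
$$\Omega_t(\eta)=t\psi(\eta)+\sigma_th_L(\sqrt t\,\|\eta\|_\Sigma),\qquad \phi(\sigma)=\tfrac12\operatorname{tr}\big((A+\sigma\Sigma)^{-1}\Sigma\big).$$
The function $\phi$ is smooth and convex on $[0,\infty)$. Think of $\theta_+-\sigma_t$ as the current risk aversion.

> **Algorithm 1.** Set $Z_n=0$ and $\sigma_n=0$. For $t=n,\dots,1$:
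>
> 1. If some resource $i$ has fewer than $\alpha_i$ units left, reject all remaining customers and stop.
> 2. Let $\eta_t$ minimize $\eta'Z_t+\Omega_t(\eta)$ over $Y$, and set $x_t=\mathbf 1\{\Delta_t>a_t'\eta_t\}$.
> 3. Set $z_t=\|\eta_t\|_\Sigma$, $\ d_t=h_L(\sqrt t\,z_t)-h_L(\sqrt{t-1}\,z_t)$, and $f_t=d_t+\phi'(\sigma_t)/t$.
> 4. Let $\sigma_{t-1}$ be the point of $[0,\theta_+-\theta_-]$ closest to $\sigma_t-\gamma f_t$.

In this subsection, $C$ does not depend on $L$, but $C_L$ and the meaning of "large $t$" may.

**Elementary bounds.** The definitions give
$$0\le d_t\le\min\big(z_t^2/2,\ Lz_t/\sqrt t\big),\qquad h_L(\sqrt t\,z_t)\le\min\big(tz_t^2/2,\ L\sqrt t\,z_t\big),$$
and $|f_t|\le d_t+C/t$. Therefore
$$\gamma|f_t|\,h_L(\sqrt t\,z_t)+\gamma f_t^2\le C|\eta_t|^2/L+C/t^2. \tag{7}$$
Next, write
$$\Omega_t-\Omega_{t-1}=\psi+\sigma_t\big[h_L(\sqrt t\|\cdot\|_\Sigma)-h_L(\sqrt{t-1}\|\cdot\|_\Sigma)\big]+(\sigma_t-\sigma_{t-1})h_L(\sqrt{t-1}\|\cdot\|_\Sigma). \tag{8}$$
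As a function of $z=\|\cdot\|_\Sigma$, the bracket has derivative in $[0,z]$. The last term has Lipschitz constant at most $C\gamma|f_t|L\sqrt t\le C$. So Lemma 3 applies, with $C_1$ independent of $L$.

**One period.** Fix any $\theta\in[\theta_-,\theta_+]$ and put $\sigma^*=\theta_+-\theta$. For large $t$, I claim that
$$\rho_\theta(-D_t(\eta_t)+q_t\mid\mathcal F_t)\le-K_\theta(\eta_t)+(\phi(\sigma_t)+\epsilon)/t+C|\eta_t|^2/L. \tag{9}$$
If $\sqrt t\,z_t>L/2$, this holds because $q_t\le C_1/t\le C|\eta_t|^2/L$. Otherwise, $\Omega_t$ and $\Omega_{t-1}$ are quadratic near $\eta_t$, with $A_s=A+\sigma_s\Sigma$, and $t|\sigma_t-\sigma_{t-1}|\le\gamma(L^2+C)\le C$. The second part of Lemma 3, with $\delta=t^{-1/4}$, then gives (9).

For large $t$, I also claim that
$$K_\theta(\eta_t)\ge\psi(\eta_t)+\sigma^*d_t+c_0|\eta_t|^2. \tag{10}$$
On a small fixed ball, this follows from (6), because $K_\theta(\eta_t)-K_{\theta_+}(\eta_t)=\sigma^*z_t^2/2+o(|\eta_t|^2)$. Outside that ball, it follows from (6), because $K_\theta\ge K_{\theta_+}$ and $d_t\le CL/\sqrt t$.

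Now let $U_t=(\sigma_t-\sigma^*)^2/(2\gamma)$. Step 4 and the convexity of $\phi$ give
$$U_{t-1}-U_t\le(\sigma^*-\sigma_t)f_t+\frac{\gamma f_t^2}2\le(\sigma^*-\sigma_t)d_t+\frac{\phi(\sigma^*)-\phi(\sigma_t)}t+\frac{\gamma f_t^2}2 .$$
Since $g_t(\eta_t)=0$, combining this with (4) and (7)–(10) yields
$$\rho_\theta(\xi_t+U_{t-1}-U_t\mid\mathcal F_t)\le\frac{\phi(\sigma^*)+\epsilon}t+\frac C{t^2}-\Big(c_0-\frac CL\Big)|\eta_t|^2. \tag{11}$$
Fix $L\ge C/c_0$, so that the last term can be dropped. For the finitely many small $t$, the left side is at most $C_L$.

**Running out.** Suppose the algorithm stops in period $\tau\ge1$ because resource $i$ is short. Then
$$\rho_\theta(G_\tau\mid\mathcal F_\tau)=\tau\rho_\theta(\Delta_1^+)+y^{*\prime}(Z_\tau+\tau\beta).$$
Evaluating the objective of $\Phi_\tau$ at $\eta=\bar ye_i-y^*$, where $e_i$ is the $i$th unit vector, gives
$$\Phi_\tau\ge y^{*\prime}Z_\tau+\bar y(\tau\beta_i-\alpha_i)-\tau-C_L\sqrt\tau .$$
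By (5), $\rho_\theta(G_\tau-\Phi_\tau\mid\mathcal F_\tau)\le\bar y\alpha_i-\tau+C_L\sqrt\tau$, which is bounded above. If the algorithm never stops, set $\tau=0$; then $G_0=\Phi_0$.

**Summing.** Since $\Phi_n=0$,
$$G_n=\sum_{t>\tau}(\xi_t+U_{t-1}-U_t)+(G_\tau-\Phi_\tau)+U_n-U_\tau .$$
So (3), (11), and the tower property give
$$\rho_\theta(R_n)\le(\phi(\sigma^*)+\epsilon)\log n+C_L\qquad\text{for all }\theta\in[\theta_-,\theta_+].$$
Moreover, $\phi(\sigma^*)\to\kappa(\theta)$ uniformly on this interval as $\epsilon\to0$.

Take intervals $[\theta_-,\theta_+]$ that increase to $\mathcal T$. For the $j$th interval, choose parameters and a threshold $n_j>n_{j-1}$ such that $\rho_\theta(R_n)\le(\kappa(\theta)+1/j)\log n$ on that interval for all $n\ge n_j$. Use these parameters when $n_j\le n<n_{j+1}$. With Theorem 1, this policy satisfies
$$\rho_\theta(R_n)=(\kappa(\theta)+o(1))\log n\qquad\text{for every }\theta\in\mathcal T. \tag{12}$$

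**Tails.** For $0<\theta\in\mathcal T$, Markov's inequality and (12) give $\Pr(R_n>r(\theta)\log n)\le n^{-J(r(\theta))+o(1)}$.

For $\theta<0$, use the Gärtner–Ellis argument. Reweight the law by $e^{\theta R_n}/Ee^{\theta R_n}$. Since (12) holds in a neighborhood of $\theta$, Chernoff's bound shows that $R_n/\log n\to r(\theta)$ in probability under the new law. Undoing the reweighting gives, for each $\epsilon>0$,
$$\Pr\big(R_n\le(r(\theta)+\epsilon)\log n\big)\ge n^{-J(r(\theta))-|\theta|\epsilon-o(1)}.$$
The continuity of $J$ completes the proof. $\square$

### 4.4 Lower Bound for the Left Tail

I will now prove part 1 of Theorem 1, and part 3 for $\theta\le0$. The potential is now only an accounting device, so the policy is arbitrary.

Fix $\theta<0$ and $\epsilon>0$. Set $A=H-\theta\Sigma+\epsilon I$ and $\Omega_t(\eta)=t\,\eta'A\eta/2$. By Lemma 1, I can take $Y$ to be a ball on which $\eta'A\eta/2-K_\theta(\eta)\ge\epsilon|\eta|^2/4$.

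Dropping $g_t(\eta_t)$ and $q_t$ from (4) gives $\rho_\theta(\xi_t\mid\mathcal F_t)\ge\epsilon|\eta_t|^2/4\ge0$ for all $t$. Fix a small $\delta$. Use this bound when $|\eta_t|>\delta$, and use Lemma 3 when $|\eta_t|\le\delta$. In both cases, for large $t$,
$$\rho_\theta(\xi_t\mid\mathcal F_t)\ge\big(\tfrac12\operatorname{tr}(A^{-1}\Sigma)-\epsilon\big)/t .$$
Since $\Phi_N\ge0$ and $\Phi_0\le y^{*\prime}Z_0$, we have $G_N\ge\sum_{t\le N}\xi_t$. As $\epsilon$ is arbitrary, $\rho_\theta(G_N)\ge(\kappa(\theta)-o(1))\log n$.

Lemma 2, $R_n\ge0$, and Jensen's inequality now give
$$Ee^{\theta R_n}\le e^{-c\log^2n}+C\big(Ee^{\theta G_N}\big)^{1-1/\log n}\le n^{\theta\kappa(\theta)+o(1)} .$$
This is part 3 for $\theta<0$, and letting $\theta\uparrow0$ covers $\theta=0$. Markov's inequality at $r=r(\theta)$ gives part 1. $\square$

### 4.5 Lower Bound for the Right Tail

A large exponential moment could come from very rare, very large regrets, so the previous method cannot prove part 2. Instead, I construct a demand process that is only polynomially unlikely and that hurts every policy.

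Let $T=\lceil\log n\rceil$ and $\delta_n=T^{-1/4}$. Unmarked sums in this subsection run over $T<t\le N$, so $\sum1/t\sim\log n$. Given $\theta>0$ and $\mathcal F_t$-measurable vectors with $|\eta_t|\le\delta_n$, define a law $Q$ as follows. For $T<t\le N$, customer $t$ has conditional density $1+\theta\eta_t'X_t$ with respect to $\mu$. The other customers have law $\mu$. The symbols $o_Q$ and $O_Q$ denote orders in $Q$-probability.

**Lemma 4.** *Suppose that $E_Q|\eta_t|^2\le C/t$, that $\sum\eta_t'\Sigma\eta_t=(v+o_Q(1))\log n$, and that $G_N\ge(r'-o_Q(1))\log n$. Then $\Pr(R_n>r\log n)\ge n^{-\theta^2v/2-o(1)}$ for every $r<r'$.*

Fix $0<\theta<1/\lambda_1$ and let $P=(H-\theta\Sigma)^{-1}$. Define
$$M_N=0,\qquad M_{t-1}=M_t+\zeta_t,\qquad \zeta_t=P(X_t-\theta\Sigma\eta_t)/t,$$
where $\eta_t=M_t$ until $|M_t|$ first exceeds $\delta_n$, and $\eta_t=0$ from then on.

Since $E_Q(X_t\mid\mathcal F_t)=\theta\Sigma\eta_t$, the process $M$ is a $Q$-martingale with $|\zeta_t|\le C/t$. Hence $E_Q|M_t|^2\le C/t$. By Doob's inequality, $\eta_t=M_t$ for all $t\ge T$ with $Q$-probability $1-o(1)$.

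Now sum the identity
$$(t-1)M_{t-1}M_{t-1}'-tM_tM_t'=-M_tM_t'+(t-1)(M_t\zeta_t'+\zeta_tM_t')+(t-1)\zeta_t\zeta_t' .$$
The left side telescopes to $O_Q(1)$. The middle terms form a martingale with variance $O(\log n)$. The last term has conditional mean $(P\Sigma P+o(1))/t$ and variance $O(t^{-2})$. Therefore
$$\sum\eta_t\eta_t'=(P\Sigma P+o_Q(1))\log n. \tag{13}$$

Next, apply (1) with the prices $\eta_t$ and sum by parts. On the event that $\eta=M$,
$$G_N\ge\sum\big[g_t(\eta_t)-\zeta_t'w_t\big]-\sum D_t(\eta_t)-\Big[\sum\zeta_t'Z_t-M_T'Z_T\Big]. \tag{14}$$
I bound the three terms in turn.

*First term.* Let $\mathcal E_t=\{a_t\ne0,\ |\Delta_t|\le\sqrt{\delta_n}\}$. Its conditional probability is $o(1)$, as the proof of Lemma 3 shows. Off $\mathcal E_t$, either $w_t=-X_t$ or $g_t(\eta_t)\ge\sqrt{\delta_n}/2$, which is much larger than $1/t$. So each summand is at least $\zeta_t'X_t-C\mathbf 1_{\mathcal E_t}/t$. This bound has conditional mean $(\operatorname{tr}(P\Sigma)+o(1))/t$ and variance $O(t^{-2})$. The first term is thus at least $(\operatorname{tr}(P\Sigma)-o_Q(1))\log n$.

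*Second term.* The proof of Lemma 1 shows that $D_t(\eta)=-\eta'X_t+o(|\eta|)$ in $L^2(\mu)$. So $D_t(\eta_t)$ has conditional $Q$-mean $\eta_t'(H/2-\theta\Sigma)\eta_t+o(|\eta_t|^2)$ and variance $O(|\eta_t|^2)$. By (13),
$$\sum D_t(\eta_t)=\big(\operatorname{tr}((H/2-\theta\Sigma)P\Sigma P)+o_Q(1)\big)\log n .$$

*Third term.* This is the gain from speculating with inventory on a martingale price. The next lemma shows that a policy with logarithmic loss cannot hold positions large enough for it to matter.

**Lemma 5.** *On the event $\{G_N\le r(\theta)\log n\}$, we have $\sum\zeta_t'Z_t-M_T'Z_T\le O_Q(\sqrt{\log n})$.*

Finally, note that
$$\operatorname{tr}(P\Sigma)-\operatorname{tr}\big((H/2-\theta\Sigma)P\Sigma P\big)=\tfrac12\operatorname{tr}(HP\Sigma P)=r(\theta).$$
So (14) gives $G_N\ge(r(\theta)-o_Q(1))\log n$ on the event in Lemma 5, and this bound is trivial off that event.

Lemma 4 therefore applies with $v=\operatorname{tr}(\Sigma P\Sigma P)$, for which $\theta^2v/2=J(r(\theta))$. Letting $r(\theta)\downarrow r$ proves part 2. Part 3 for $\theta>0$ follows from $Ee^{\theta R_n}\ge n^{\theta r}\Pr(R_n>r\log n)$ at $r=r(\theta)$. $\square$

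### 4.6 Lower Bound Beyond the Critical Risk Aversion

I will now prove Theorem 3. Since $\theta>\theta_c$, some $\eta_0\ge-y^*$ has $K_\theta(\eta_0)<0$. It follows that
$$c_2\equiv\inf_z\ \sup_{\eta\ge-y^*}\{-\eta'z-K_\theta(\eta)\}>0 .$$
Indeed, for small $z$ use $\eta_0$. For all other $z$, use a fixed small multiple of $-z/|z|$ and the bound $K_\theta\le K_0\le C|\eta|^2$. Line (2) now gives $\rho_\theta(G_s\mid\mathcal F_s)\ge c_2s$, whatever the inventory.

Take $s=\lfloor\epsilon n\rfloor$, and let $\mathcal A\in\mathcal F_s$ be the event
$$\sup_{|\eta|\le1}\Big|\sum_{t>s}(D_t(\eta)-K_0(\eta))\Big|\le\epsilon^2n .$$
The uniform law of large numbers gives $\Pr(\mathcal A)\to1$. On $\mathcal A$, whoever the last $s$ customers are,
$$\sum_{t\le n}D_t(\eta)\ge n\big(c|\eta|^2-\epsilon^2-C\epsilon|\eta|\big)\qquad\text{for }|\eta|\le1 .$$
For small $\epsilon$, the right side is positive on the unit sphere, so convexity gives $|\hat\eta|<1$. The right side is also at least $-C\epsilon^2n$. Thus (2) and (3) give $R_n\ge G_s-C\epsilon^2n-C$ on $\mathcal A$. Hence $\rho_\theta(R_n)\ge(c_2\epsilon-C\epsilon^2)n-O(1)$, and a small $\epsilon$ completes the proof. $\square$

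## 5 Conclusion

Why are the tails polynomial? Each halving of the remaining horizon brings about one meaningful fluctuation in demand, so the regret behaves like a sum of only about $\log n$ terms. In fact, $\theta\kappa(\theta)\log n$ is exactly the cumulant generating function of such a sum. For each $i$, draw a Poisson number of losses with mean $\frac12\log n$, each exponential with mean $\lambda_i$. Theorem 1 says that no policy has better tail exponents than this sum, and Theorem 2 says that one policy matches them over the stated range.

I leave three cases open. The first is the exact right-tail exponent beyond that range, where Example 1 shows that $J$ can be unattainable. The second is the risk-sensitive regret for $\theta\le\theta_c$ outside $\mathcal T$. The third is learning: Theorems 1 and 3 also bind a decision maker who does not know $\mu$, but Algorithm 1 uses $\mu$.

## Appendix of Proofs

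**Lemma 1 Proof.** The function $K_0$ is convex and Lipschitz, with zero gradient and Hessian $H$ at the origin. This gives its expansion and its two bounds.

The variable $D_1(\eta)+\eta'X_1$ lies in $[0,C|\eta|]$ and has mean $K_0(\eta)$, so its second moment is $O(|\eta|^3)$. Hence $\operatorname{Var}D_1(\eta)=\eta'\Sigma\eta+o(|\eta|^2)$. Since $|D_1(\eta)|\le C|\eta|$, we also have
$$K_\theta(\eta)=K_0(\eta)-\tfrac\theta2\operatorname{Var}D_1(\eta)+O(|\eta|^3).$$
This proves the expansion, which in turn implies $\theta_c\le1/\lambda_1$.

Fix a nonzero $\eta\ge-y^*$. If $\theta\le0$, or if $D_1(\eta)$ is constant, then $K_\theta(\eta)\ge K_0(\eta)>0$. Otherwise, $K_\theta(\eta)$ is strictly decreasing in $\theta$ and nonnegative on $(0,\theta_c)$, so it is positive there.

Finally, suppose $\rho_{\theta_0}(u_1)<\infty$ for some $\theta_0>0$. For $\theta\le\theta_0$, we have $K_\theta(\eta)\ge\beta'\eta-\rho_{\theta_0}(\Delta_1^+)$, which is nonnegative outside a bounded part of $\{\eta\ge-y^*\}$. On that bounded part, Hoeffding's lemma gives $K_\theta(\eta)\ge(c-C\theta)|\eta|^2$. So $\theta_c>0$. $\square$

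**Lemma 2 Proof.** Let $\ell=\log n$ and $S_s(\eta)=\sum_{t\le s}D_t(\eta)$. By (2), $\hat\eta$ minimizes $S_n$ over $\eta\ge-y^*$.

On the sphere $|\eta|=\ell/\sqrt n$, we have $ES_n(\eta)\ge c\ell^2$. By Hoeffding's inequality, $S_n(\eta)$ falls below half this bound with probability at most $e^{-c'\ell^2}$. Since $S_n$ is $Cn$-Lipschitz, a union bound over a $1/n$-net shows that $S_n>0$ on the whole sphere, except with probability $e^{-c''\ell^2}$. Convexity then gives $|\hat\eta|<\ell/\sqrt n$.

At each vertex of the cube $[-\ell^2/\sqrt n,\ell^2/\sqrt n]^m$, we have $ES_N=O(\ell^{-3})$. Hoeffding's inequality gives $S_N\le1$ at all the vertices, except with probability $Ce^{-c\ell^3}$. Convexity and $S_N(0)=0$ then give $|S_N|\le1$ on the whole cube.

Both $\hat\eta$ and $\ell\hat\eta$ lie in this cube. So for large $n$, (2) gives
$$G_n(\hat\eta)\ge G_N(\hat\eta)\ge G_N(\hat\eta)-G_N(\ell\hat\eta)/\ell\ge(1-1/\ell)G_N-2 .$$
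Line (3) completes the proof. $\square$

**Lemma 3 Proof.** Let $F_s(\eta)=-\eta'Z_s-\Omega_s(\eta)$, so that $q_t=F_{t-1}(\eta_{t-1})-F_{t-1}(\eta_t)$. Since $\eta_t$ maximizes $F_t$, and $F_{t-1}-F_t$ is Lipschitz,
$$c(t-1)|\eta_{t-1}-\eta_t|^2/2\le q_t\le C|\eta_{t-1}-\eta_t| .$$
This proves the first claim; for $t=1$, use the compactness of $Y$.

Under the further hypotheses, $\eta_t$ and $\eta_{t-1}$ are interior for small $\delta$, so $Z_s=-sA_s\eta_s$. Therefore
$$q_t=\frac{\tilde w'A_{t-1}^{-1}\tilde w}{2(t-1)},\qquad\text{where }\tilde w=w_t+\big((t-1)A_{t-1}-tA_t\big)\eta_t .$$
In particular, $q_t=(w_t'A_t^{-1}w_t+O(\delta))/(2t)$.

Let $\mathcal E=\{a_t\ne0,\ |\Delta_t|\le\sqrt\delta\}$. The continuity in Assumption 3 forces $\Pr(\Delta_t=0,\ a_t\ne0)=0$, so $\Pr(\mathcal E)\to0$ as $\delta\to0$.

Off $\mathcal E$, the price rule gives $w_t=-X_t$. Any decision with $w_t\ne-X_t$ has $g_t(\eta_t)\ge\sqrt\delta/2$, which exceeds $C/t$ for small $\delta$. Put $W_\pm=X_t'A_t^{-1}X_t/2\pm C(\mathbf 1_{\mathcal E}+\delta)$. Then $g_t(\eta_t)+q_t\ge W_-/t$ under every policy, and $g_t(\eta_t)+q_t\le W_+/t$ under the price rule.

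Finally, conditionally on $\mathcal F_t$,
$$\rho_\theta(-D_t(\eta_t)+W_\pm/t)=-K_\theta(\eta_t)+\tilde\rho_\theta(W_\pm/t),$$
where $\tilde\rho$ uses the law reweighted by $e^{-\theta D_t(\eta_t)}$. That law has density $1+O(\delta)$, so $\tilde\rho_\theta(W_\pm/t)=(EW_\pm+O(\delta))/t$. And $EW_\pm=\frac12\operatorname{tr}(A_t^{-1}\Sigma)+o(1)$. $\square$

**Lemma 4 Proof.** Under $Q$, the term $\log(1+\theta\eta_t'X_t)$ has conditional mean $\theta^2\eta_t'\Sigma\eta_t/2+O(|\eta_t|^3)$ and variance $O(|\eta_t|^2)$. So the log-likelihood ratio of $Q$ to the true law is $(\theta^2v/2+o_Q(1))\log n$.

Fix $\epsilon>0$. With $Q$-probability $1-o(1)$, the likelihood ratio is at most $n^{\theta^2v/2+\epsilon}$ and $G_N\ge(r'-\epsilon)\log n$. This event has true probability at least $(1-o(1))n^{-\theta^2v/2-\epsilon}$. Removing the much smaller exceptional event of Lemma 2 gives the result. $\square$

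**Lemma 5 Proof.** I use one standard fact. Suppose martingale differences $e_t$ satisfy $|e_t|\le\bar e_t$, where $\bar e_t$ is $\mathcal F_t$-measurable. Then for any deterministic $s>0$,
$$\sum e_t\le\frac s2\sum\bar e_t^{\,2}+O_Q(1/s), \tag{15}$$
because $\exp(s\sum e_t-s^2\sum\bar e_t^{\,2}/2)$ has mean at most one.

On the stated event, $y^{*\prime}Z_0\le G_N\le C\log n$, and hence $|Z_T|\le C\log n$. Since $M_T=O_Q(T^{-1/2})$, we get $M_T'Z_T=O_Q(\sqrt{\log n})$.

Let $W=\sum|Z_t|^2/t^2$ and $\chi_t=-\epsilon Z_t/t$. We have $2Z_t'w_t\le|Z_{t-1}|^2-|Z_t|^2$, so summing by parts gives
$$\sum\chi_t'w_t\ge\epsilon W/4-\epsilon|Z_T|^2/(2T).$$
Also, $E_Q(D_t(\chi_t)\mid\mathcal F_t)\le C(|\chi_t|^2+|\eta_t|^2)$ and $|D_t(\chi_t)|\le C|\chi_t|$. So (15) with $s=1$ gives
$$\sum D_t(\chi_t)\le C\epsilon^2W+O_Q(\log n).$$
Applying (1) with the prices $\chi_t$ now shows that $G_N\ge(\epsilon/4-C\epsilon^2)W-O_Q(\log n)$ on the event. Fixing a small $\epsilon$ gives $W=O_Q(\log n)$ there.

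Finally, apply (15) with $e_t=\zeta_t'Z_t$, $\bar e_t=C|Z_t|/t$, and $s=(\log n)^{-1/2}$. $\square$

**Proposition 1 Proof.** Here $H=f(y^*)$ and $\Sigma=\beta(1-\beta)$. Setting $r(\theta)=k\lambda/2$ gives $(1-\theta\lambda)^{-1}=\sqrt k$, and hence $J=(\sqrt k-1)^2/2$. By Theorems 1–3, it remains only to show that $\theta_c=1/\lambda$.

Let $\theta=1/\lambda$ and $\eta\ge0$. The survival function is log-concave, so
$$\Pr(\Delta_1>\eta)\le\beta e^{-f(y^*)\eta/\beta}=\beta e^{-\theta(1-\beta)\eta}.$$
Therefore
$$Ee^{\theta\min(\Delta_1^+,\eta)}=1+\int_0^\eta\theta e^{\theta z}\Pr(\Delta_1>z)\,dz\le e^{\theta\beta\eta}.$$
This is the inequality $Ee^{-\theta D_1(\eta)}\le1$. The case $\eta<0$ follows by symmetry, since $D_1$ is unchanged when $(\Delta_1,\beta,\eta)$ is replaced with $(-\Delta_1,1-\beta,-\eta)$. $\square$

**Proposition 2 Proof.** Let $M_t=\beta-b_t$. Under re-solving,
$$x_t=\mathbf 1\{\Delta_t>M_t\},\qquad M_{t-1}=M_t+(x_t-b_t)/(t-1).$$
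This is a martingale under the true law, so $EM_N^2\le C/N$.

Put $\nu=(1-1/k)/2$ and $\theta=\nu/\lambda$. Starting from period $N$, stop when $|M_t|$ first exceeds $\delta_n$. Let $\eta_t=M_t$ before the stop and $\eta_t=0$ from then on, and define $Q$ as in Section 4.5. Before the stop, $x_t-b_t$ has conditional $Q$-mean $(\nu+o(1))M_t$ and second moment $\lambda+o(1)$.

Fix $p\in(2\nu,1)$. The stopped process $t^pM_t^2$ has conditional drift at most $Ct^{p-2}$, so its mean at time $t$ is at most $Ct^{p-1}$. Hence $E_Q\eta_t^2\le C/t$, and the stop occurs by time $T$ with $Q$-probability $O(1/(T\delta_n^2))=o(1)$.

Before the stop, the increments of $tM_t^2$ have conditional mean
$$-(1-2\nu+o(1))\eta_t^2+(\lambda+o(1))/t$$
and variance $O(\eta_t^2+t^{-2})$. They telescope to $O_Q(1)$, so $\sum\eta_t^2=(k\lambda+o_Q(1))\log n$.

Before the stop, the loss $g_t(0)$ has conditional mean $(1+o(1))\eta_t^2/2$ and variance $O(\eta_t^2)$. So $G_N\ge(k\lambda/2-o_Q(1))\log n$. Lemma 4 now applies with $v=k\lambda^2$, for which $\theta^2v/2=(k-1)^2/(8k)$. Continuity in $k$ completes the proof. $\square$
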